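# A Sharp Logarithmic Barrier for H¹ Interpolation with Compactly Supported Orthonormal Wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the $H^1$ model recovers a lost wavelet coefficient of a smooth image when an arbitrary set of other coefficients is also lost. For real orthonormal $C^2$ wavelets of support length $L$, and their tensor products, the worst-case order of the error in the local size is at most $\log_2L+O(1)$. For large $L$, explicit filters attain this bound, while Daubechies wavelets have order $\frac12\log_2L+O(1)$. The additive constants depend only on the dimension. The same thresholds govern the $W^{s,p}$ stability, $1<p<\infty$, of Galerkin projections for the Laplacian onto arbitrary finite sets of wavelets.

## 1 Introduction

This paper studies the best possible local error estimate for $H^1$ wavelet interpolation.

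In wavelet interpolation, some coefficients of an image $z$ are lost, and they are replaced by the values that minimize an energy in physical space. Chan, Zhou and Zhou [5] studied the energy $\int|\nabla u|^2$, following the pixel domain analysis of Chan and Kang [3]. Their guiding principle is that the error should depend on the local size of the gaps and not on the total amount of lost data. In one dimension they give a bound of the form $a^{-1}\epsilon^2$, where $a$ is the scale and $\epsilon$ is the width of the gaps. They also report much smaller errors when no low frequency coefficient is lost, and suggest that the rate can then be improved.

It is natural to expect a large improvement. If the wavelet has $N$ vanishing moments and $z$ is smooth, then merely setting a lost coefficient to zero gives an error $O(a^{N+d/2})$ in dimension $d$. The $H^1$ model, however, couples the lost coefficients, and an error on a coarse scale can travel through them to the fine scales. We therefore ask for the largest $s$ such that the error at scale $a$ is $O(a^{s+d/2})$, *whatever else is lost*. We call it the local order $s^*$.

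The same question arises for adaptive Galerkin methods, since the interpolation error is the Ritz projection of $z$ onto the lost wavelets. The basic theory of adaptive wavelet methods is set in the energy norm [6]. For finite elements, stability in other norms has been studied on quasi-uniform and mildly graded meshes [10], [11], and fractional estimates and estimates for $p$ near $2$ on adaptive meshes appear in [12], [14]. General theorems on inverses of localized matrices [9], [15] provide some off-diagonal decay, but not its optimal rate over all principal submatrices. Recovery bounds for TV and $\ell^1$ models with missing pixels are given in [2], [16].

We introduce a number $\tau$, defined directly from the inner products of derivatives of wavelets, and prove that every real compactly supported orthonormal $C^2$ wavelet satisfies

$$\tau-\log_2\kappa-C_d\le s^*\le\tau+C_d,\qquad \tau<\log_2L+10 .$$

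Here $\kappa$ is the condition number of the one-dimensional stiffness matrix on a single level, $L$ is the support length, and $C_d$ depends only on $d$. The upper bound holds even if only finitely many isolated coefficients are lost. For large $L$ we construct wavelets with $s^*=\log_2L+O(1)$, and show that Daubechies wavelets have $s^*=\frac12\log_2L+O(1)$. Thus a high local order $s$ requires a filter of length comparable to $2^s$, and of length comparable to $4^s$ in the Daubechies family.

The lower bound for $s^*$ uses a weighted norm argument in the tradition of [7], [15]. The main step is the converse, Lemma 3.2. For matrices with the symmetries of a wavelet basis, it shows that the inverses of all principal submatrices can decay quickly across scales only if the coupling between scales was already small. To our knowledge, this converse and the resulting sharp thresholds are new.

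The next section describes the model. The general bounds are proved in Section 3, and the two families of wavelets are treated in Section 4.

## 2 The variational wavelet interpolation model

We first fix notation, and refer to [8], [17] for the standard facts on wavelets. Throughout, $\varphi$ and $\psi$ are the scaling function and wavelet of an orthonormal multiresolution analysis. They are real, compactly supported and $C^2$, and $\psi$ is supported in an interval of length $L\ge1$. With $\hat f(\xi)=\int f(x)e^{-ix\xi}dx$, we have $\hat\varphi(0)=1$ and

$$\hat\varphi(2\xi)=m_0(\xi)\hat\varphi(\xi),\qquad \hat\psi(2\xi)=m_1(\xi)\hat\varphi(\xi),\qquad |m_1(\xi)|=|m_0(\xi+\pi)|,$$

where $m_0,m_1$ are trigonometric polynomials with $|m_0|^2+|m_1|^2=1$. For real $\theta$ we write $\xi_k=\theta+2\pi k$. Orthonormality gives

$$\sum_k|\hat\varphi(\xi_k)|^2=\sum_k|\hat\psi(\xi_k)|^2=1,\qquad \sum_k\hat\varphi(\xi_k)\overline{\hat\psi(\xi_k)}=0. \tag{2.1}$$

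Let $Q_j$ be the orthogonal projection onto the span of $\psi_{j,k}(x)=2^{j/2}\psi(2^jx-k)$, $k\in\mathbb Z$, and let $P_j=\sum_{i<j}Q_i$.

In $\mathbb R^d$, for $e\in\{0,1\}^d\setminus\{0\}$, let $\psi^e$ be the tensor product with factor $\psi$ where $e_i=1$ and factor $\varphi$ where $e_i=0$. For $\lambda=(j,k,e)$ with $j\in\mathbb Z$ and $k\in\mathbb Z^d$, put

$$\psi_\lambda(x)=2^{jd/2}\psi^e(2^jx-k),\qquad j_\lambda=j,\qquad a_\lambda=2^{-j},\qquad x_\lambda=2^{-j}k .$$

Let $\dot H^1$ be the space of functions, modulo constants, with gradient in $L^2$. The map $f\mapsto c(f)=(2^{j_\lambda}\langle f,\psi_\lambda\rangle)_\lambda$ is an isomorphism of $\dot H^1$ onto $\ell^2$.

Let $z\in\dot H^1$ have coefficients $\beta_\lambda=\langle z,\psi_\lambda\rangle$, and let $I$ be the set of lost indices. The $H^1$ model chooses $u$, with coefficients $\alpha_\lambda$, by solving

$$\min\int|\nabla u|^2dx\quad\text{subject to}\quad\alpha_\lambda=\beta_\lambda\ \text{ for }\lambda\notin I. \tag{2.2}$$

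The solution is $u=z-R_Iz$, where $R_I$ is the $\dot H^1$-orthogonal projection onto the closed span of the lost wavelets. The matrix

$$A_{\lambda\mu}=2^{-j_\lambda-j_\mu}\langle\nabla\psi_\lambda,\nabla\psi_\mu\rangle$$

is bounded and positive definite on $\ell^2$, with bounded inverse. We write $A_I^{-1}$ for the inverse of its principal submatrix on $I$, extended by zero. Then

$$c(z-u)=A_I^{-1}Ac(z). \tag{2.3}$$

We also use $R_I$ for the matrix $A_I^{-1}A$.

The **local order** $s^*$ is the supremum of all $s$ with the following property. For every $z\in C_c^\infty(\mathbb R^d)$ there is a constant $C$ such that, for all lost sets $I$,

$$|\alpha_\lambda-\beta_\lambda|\le C\,a_\lambda^{s+d/2}\qquad\text{whenever }a_\lambda\le1. \tag{2.4}$$

The energy bound gives $s^*\ge1-d/2$.

We call $I$ *isolated* if any two of its indices on the same level satisfy $|k-k'|_\infty\ge2$. A gap at scale $a_\lambda$ has local size $\epsilon_\lambda\ge2a_\lambda$, with equality for isolated sets. Our lower bounds hold for all sets and our upper bounds use only isolated sets. For $s>0$ they therefore apply equally to the estimate $|\alpha_\lambda-\beta_\lambda|\le Ca_\lambda^{d/2}\epsilon_\lambda^s$.

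It remains to measure the coupling between levels. For $m\ge0$ put $h_m(l)=2^{-m}\langle\psi',(\psi_{m,l})'\rangle$. By Plancherel's theorem,

$$b_m(\theta):=\sum_lh_m(l)e^{-il\theta}=2^{3m/2}\sum_k\xi_k^2\,\hat\psi(2^m\xi_k)\overline{\hat\psi(\xi_k)}. \tag{2.5}$$

The function $b_0$ is strictly positive. We define

$$\Gamma_m=\max|b_m|,\qquad \tau=\inf_{m\ge1}\frac1m\log_2\frac{\Gamma_0}{\Gamma_m},\qquad \kappa=\frac{\Gamma_0}{\min b_0},\qquad\delta=2^{-\tau}. \tag{2.6}$$

The Cauchy–Schwarz inequality in (2.5) gives $\Gamma_m\le2^{m/2}\Gamma_0$, so $\tau\ge-1/2$. In one dimension, each block of $A$ between two levels is a convolution followed by subsampling, or the adjoint of one. Hence

$$\|Q_j\partial^2Q_i\|_{L^2\to L^2}\le2^{i+j}\Gamma_{|i-j|}\le2^{i+j}\Gamma_0\,\delta^{|i-j|}. \tag{2.7}$$

## 3 Local recovery bounds for the H¹ model

In this section, $C_d$ denotes constants depending only on $d$. Constants $C$ may depend on the wavelet and other fixed data, but never on the lost set. We begin with the recovery bound. For noninteger $s>0$, $|z|_{C^s}$ denotes the Hölder seminorm.

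**Theorem 3.1** *Let $s$ be a noninteger with $0<s\le\tau-\log_2\kappa-C_d$. For every lost set $I$, every $z\in\dot H^1$ with $|z|_{C^s}<\infty$, and every $\lambda$,*

$$|\alpha_\lambda-\beta_\lambda|\le C\,a_\lambda^{s+d/2}\,|z|_{C^s}, \tag{3.8}$$

*where $C$ depends only on the wavelet, $d$ and $s$. In particular, after enlarging $C_d$, we have $s^*\ge\tau-\log_2\kappa-C_d$.*

**Proof** Put $t=s+d+1$ and $b=\min b_0$. The hypothesis makes $\kappa\delta2^t$ as small as we wish in terms of $d$.

In one dimension, $A\ge b-2\sum_{m\ge1}\Gamma_m\ge b/2$. Applying this in each variable gives

$$\|\nabla f\|_2^2\ge\frac b2\sum_{j_1,\dots,j_d}\Big(\sum_i4^{j_i}\Big)\|(Q_{j_1}\otimes\dots\otimes Q_{j_d})f\|_2^2 .$$

The $d$-dimensional level $j$ consists of the terms with $\max_ij_i=j$. So $A\ge b/2$ in every dimension.

Let $A_m$ denote a block of $A$ between levels at distance $m$. For $m\ge1$,

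$$(1-P_m^{\otimes d})\partial_1^2P_1^{\otimes d}=\big((1-P_m)\partial^2P_1\big)\otimes P_1^{\otimes(d-1)},$$

and similarly in the other variables. By scaling and (2.7),

$$\|A_m\|\le d\,2^{-m}\sum_{j\ge m,\ i\le0}2^{i+j}\Gamma_0\delta^{j-i}\le4d\,\Gamma_0\delta^m. \tag{3.9}$$

Fix $y\in\mathbb R^d$, $\sigma=\pm t$ and $H\ge1$. Define

$$w_j(x)=2^{\sigma j}(H+2^j|x-y|)^{-d-1},\qquad w_\lambda=w_{j_\lambda}(x_\lambda),\qquad A^w_{\lambda\mu}=w_\lambda A_{\lambda\mu}/w_\mu .$$

If $\lambda$ and $\mu$ have levels $j$ and $i$, and $m=|i-j|$, write

$$\frac{w_\lambda}{w_\mu}=\frac{w_j(x_\lambda)}{w_i(x_\lambda)}\cdot\frac{w_i(x_\lambda)}{w_i(x_\mu)} .$$

Within the block, the first factor depends only on the row. It is at most $2^{(t+d+1)m}$, and equals $1$ if $m=0$. If $A_{\lambda\mu}\ne0$, then $2^i|x_\lambda-x_\mu|\le C2^m$, so the second factor is $1+O(2^{(d+1)m}/H)$.

Each row and column of the block has at most $C2^{dm}$ nonzero entries, each bounded by $\|A_m\|$. By Schur's test we can therefore fix $H$, independently of $y$, so that

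$$\|A_0^w-A_0\|\le b/8,\qquad\|A_m^w\|\le2\cdot2^{(t+3d+2)m}\|A_m\|\quad(m\ge1).$$

By (3.9), the off-diagonal blocks together have norm at most $b/8$ if $C_d$ is large enough. Thus $A^w$ is bounded and $\langle A^wv,v\rangle\ge\frac b4\|v\|^2$ for real $v$.

This inequality passes to principal submatrices. For finite $I$, the matrix $wR_Iw^{-1}=(A^w_I)^{-1}A^w$ therefore has norm at most $C$. Choosing $y=x_\lambda$ and the favorable sign of $\sigma$ gives

$$|(R_I)_{\lambda\mu}|\le C\,2^{-t|j_\lambda-j_\mu|}\big(1+2^{j_\mu}|x_\lambda-x_\mu|\big)^{-d-1}. \tag{3.10}$$

An infinite $I$ is an increasing union of finite sets, and the corresponding projections converge strongly. So (3.10) holds for all $I$.

We next check that $\psi$ has enough vanishing moments. Suppose $\psi\in C^n$. By (2.7), the $C^n$ norm of $Q_m\psi''$ is $O(2^{m(n+3/2-\tau)})$ for $m\ge0$, and it is $O(2^{m/2})$ for $m<0$. Hence $\psi\in C^{n+2}$ if $n+3/2<\tau$. By induction $\psi\in C^{\lfloor\tau\rfloor}$, and the same then holds for $\varphi=\sum_{m<0}Q_m\varphi$.

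A compactly supported orthonormal $C^n$ wavelet is orthogonal to the polynomials of degree at most $n$ [8, Section 5.5]. Taylor's formula therefore gives $|\beta_\mu|\le Ca_\mu^{s+d/2}|z|_{C^s}$. Finally, (2.3) and (3.10) yield

$$2^{j_\lambda}|\alpha_\lambda-\beta_\lambda|\le C|z|_{C^s}\sum_{i\in\mathbb Z}2^{-t|i-j_\lambda|}\,2^{-i(s-1+d/2)} .$$

Since $t>|s-1+d/2|$, this proves (3.8). ∎

If the scales of the lost wavelets are bounded above, we may represent $u-z$ by its wavelet series. Summing (3.8) then gives the pointwise estimate

$$|u(x)-z(x)|\le C\,\epsilon(x)^s\,|z|_{C^s},$$

where $\epsilon(x)$ is the largest scale of a lost wavelet whose support contains $x$.

For the converse, we replace lost sets by diagonal weights, continue analytically to complex weights, and choose a weight for which a plane wave is an eigenvector. The averaging identity (3.13) below is known from least squares and determinantal sampling [1], [18]. Choosing a diagonal matrix to create an eigenvector is a device from Perron–Frobenius theory for complex matrices [20].

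**Lemma 3.2** *Let $B$ be a real symmetric matrix indexed by $(j,k)\in\mathbb N_0\times\mathbb Z^d$ whose finite principal submatrices are positive definite. Suppose that*

$$B_{(j,k),(j+m,l)}=H_m(l-2^mk)\qquad(m\ge0),$$

*where $H_m$ is supported in $|l|\le R2^m$. Put*

$$\hat H_m(\theta)=\sum_lH_m(l)e^{-il\cdot\theta},\qquad\gamma_m=\max|\hat H_m|,\qquad\tau_0=\max\Big\{0,\ \inf_{m\ge1}\frac1m\log_2\frac{\gamma_0}{\gamma_m}\Big\}.$$

*Let $g$ be a real sequence supported in $|k|\le R2^j$ and not identically zero on level $0$. If*

$$|(B_I^{-1}g)_\mu|\le C2^{-tj_\mu}\qquad\text{for all finite }I\text{ and all }\mu, \tag{3.11}$$

*then $t\le\tau_0+C_d$. The constant $C_d$ does not depend on $B$, $R$, $g$ or $C$.*

**Proof** We may assume $\gamma_0=1$ and $\tau_0<\infty$. Let $D\ge5$ be an absolute constant to be chosen at the end, and put

$$\sigma=\tau_0+1+D,\qquad t_1=(t+\tau_0)/2 .$$

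Suppose that $t>\tau_0+2(1+D+d)$. Then $t>t_1>\sigma+d$. We derive a contradiction.

*Step 1: decay of $g$ and $B$.* Taking $I=\{\mu\}$ gives $|g_\mu|\le C2^{-tj_\mu}$. Now fix $\lambda$ on level $0$ with $g_\lambda\ne0$, and take $I=\{\lambda,\mu\}$. The vector $v=B_I^{-1}g$ satisfies

$$H_0(0)v_\lambda+B_{\lambda\mu}v_\mu=g_\lambda,\qquad B_{\lambda\mu}v_\lambda+H_0(0)v_\mu=g_\mu .$$

Since $|B_{\lambda\mu}|\le H_0(0)$, the first equation and (3.11) keep $v_\lambda$ away from zero when $j_\mu$ is large. The second equation then bounds $B_{\lambda\mu}$. Thus

$$|g_\mu|\le C2^{-tj_\mu},\qquad|H_m(l)|\le C2^{-tm},\qquad\gamma_m\le C2^{(d-t)m}. \tag{3.12}$$

It follows that the matrix $(|B_{\lambda\mu}|)$ is bounded on the space of sequences that are $O(2^{\sigma j})$, and that $\sum_\mu|g_\mu|2^{\sigma j_\mu}<\infty$. This justifies all rearrangements of infinite sums below.

Define

$$F=\max_{m\ge1}\gamma_m2^{(\tau_0+1)m},\qquad F'=\max_{m\ge1}\gamma_m2^{\sigma m}.$$

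Both maxima exist by (3.12). The definition of $\tau_0$ gives $F\ge1$, and clearly $F'\ge2^DF$. The sequence $g$ has finite norm $\|(2^{\tau_0j_\mu}g_\mu)\|_{\ell^2}$, and in this weighted space

$$\|B\|\le1+2\sum_{m\ge1}\gamma_m2^{\tau_0m}\le3F .$$

*Step 2: from lost sets to positive weights.* Let $W$ be a diagonal matrix with finite support $S$ and $0\le W\le1$. On $S$ we have the principal minor expansion

$$\det(1+\rho WB)=\sum_{I\subset S}\rho^{|I|}\Big(\prod_{\lambda\in I}W_\lambda\Big)\det B_I .$$

This holds for arbitrary matrices. Differentiating it with respect to their entries gives, for $\rho>0$,

$$(1+\rho WB)^{-1}\rho W=\sum_{I\subset S}p_IB_I^{-1},\qquad p_I=\frac{\rho^{|I|}\prod_{\lambda\in I}W_\lambda\,\det B_I}{\det(1+\rho WB)}. \tag{3.13}$$

The $p_I$ are nonnegative and sum to one. Fix $\mu$ and set

$$\Phi(\rho)=\big((1+\rho WB)^{-1}\rho Wg\big)_\mu,\qquad r=\frac1{6F}.$$

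By (3.11) and (3.13), $|\Phi|\le C2^{-tj_\mu}$ on $[0,r]$. By the Neumann series in the weighted space, $\Phi$ is holomorphic and $|\Phi|\le C2^{-\tau_0j_\mu}$ on $|\rho|\le r$. The constants do not depend on $W$ or $\mu$.

*Step 3: from positive weights to complex weights.* In the unit disc slit along $[0,1)$, the harmonic measure of the slit tends to $1$ at the origin. It is thus at least $1/2$ within some absolute distance $\eta>0$ of the origin. The two-constant theorem [19, Section 4.3] gives $|\Phi|\le C2^{-t_1j_\mu}$ for $|\rho|\le\eta r$.

Cauchy's estimate for the coefficient of $\rho^{n+1}$ now yields

$$\big|\big((WB)^nWg\big)_\mu\big|\le C\,(C_0F)^{n+1}\,2^{-t_1j_\mu}\qquad(n\ge0), \tag{3.14}$$

where $C_0$ is absolute.

With a larger absolute $C_0$, the same estimate holds for every complex diagonal $W$ with $|W|\le1$. First let $W$ have finite support $S$, and substitute

$$x\operatorname{Re}W+y\operatorname{Im}W+w\,1_S$$

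for $W$ in $((WB)^nWg)_\mu$. The result is a polynomial of degree at most $n+1$ in $(x,y,w)$. It obeys (3.14) on the real cube $|x|,|y|,|w-\frac12|\le\frac18$.

By Bernstein's growth lemma, a polynomial of degree at most $q$ bounded by $1$ on $[-1,1]$ is bounded by $(2|\zeta|+1)^q$ at $\zeta\in\mathbb C$. Applying this in each variable bounds our polynomial at $(1,i,0)$, as required. Dominated convergence, using Step 1, removes the assumption of finite support.

*Step 4: a plane wave.* Choose $m$ attaining $F'$, and put $\varrho=2^{\sigma m}/4\ge1$. Then

$$\gamma_m\varrho=F'/4,\qquad\gamma_{qm}\varrho^q\le4^{-q}F'\quad(q\ge1).$$

Choose $\theta$ such that $|\hat H_m(\theta)|\ge\frac23\gamma_m$ and $\sum_kg_{(0,k)}e^{-ik\cdot\theta}\ne0$. This is possible because a nonzero trigonometric polynomial cannot vanish on an open set. Define

$$v_{(qm,k)}=\varrho^qe^{-ik\cdot\theta}\qquad(q\ge0),$$

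and let $v$ vanish on the other levels. After changing the sign of $v$ on level $0$ if necessary, we have $g^Tv\ne0$.

Let $\lambda$ lie in the support of $v$. We list the contributions to $(Bv)_\lambda$, divided by $|v_\lambda|$.

* The next finer level contributes a term of modulus $\varrho|\hat H_m(\theta)|\ge F'/6$.
* The remaining finer levels contribute at most $F'\sum_{q\ge2}4^{-q}=F'/12$.
* The level of $\lambda$ contributes at most $1$.
* The coarser levels contribute at most $\sum_{q\ge1}\gamma_{qm}\varrho^{-q}\le F$.

For the last item, the part of the sum $\hat H_{qm}$ belonging to one congruence class is an average of translates of $\hat H_{qm}$ with unimodular factors. It is therefore bounded by $\gamma_{qm}$. We conclude that

$$|(Bv)_\lambda|\ge\Lambda|v_\lambda|,\qquad\Lambda=(2^D/12-2)F. \tag{3.15}$$

Put $W_\lambda=\Lambda v_\lambda/(Bv)_\lambda$ on the support of $v$, and $W_\lambda=0$ elsewhere. Then $|W|\le1$ and $WBv=\Lambda v$. Since $B$ is symmetric,

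$$\Lambda^{n+1}g^Tv=\big((WB)^nWg\big)^TBv .$$

The sequence $(WB)^nWg$ is supported in $|k|\le(n+1)R2^j$, and $Bv=O(2^{\sigma j})$. Hence (3.14) gives

$$\Lambda^{n+1}|g^Tv|\le C(n+1)^d(C_0F)^{n+1}\sum_{j\ge0}2^{(d+\sigma-t_1)j}.$$

The series converges. Letting $n\to\infty$ yields $2^D/12-2\le C_0$. Since $C_0$ does not depend on $D$, this is false for a large absolute $D$. ∎

**Theorem 3.3** *There is a function $z\in C_c^\infty(\mathbb R^d)$ such that, for every $s>\tau+C_d$, estimate (2.4) fails to hold uniformly over the finite isolated sets $I$ contained in the levels $j\ge0$. In particular, $s^*\le\tau+C_d$.*

**Proof** We may assume $\tau<\infty$. Take $e=(1,0,\dots,0)$. Since $\psi\perp\psi_{m,l_1}$ for $m\ge1$, we have

$$A_{(0,0,e),(m,l,e)}=h_m(l_1)\prod_{i=2}^d\langle\varphi,\varphi_{m,l_i}\rangle .$$

Also $\sum_l\langle\varphi,\varphi_{m,l}\rangle=2^{m/2}$. The Fourier series of this kernel therefore has maximum modulus at least $\Gamma_m$.

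Choose $m\ge1$ with $\Gamma_m\ge\Gamma_02^{-(\tau+1)m}$. For some $r\in\{0,1\}^d$, the part of the series with $l\in2\mathbb Z^d+r$ has maximum modulus at least $2^{-d}\Gamma_m$. Let $B$ be the restriction of $A$ to the indices

$$(j,\,2k+r,\,e),\qquad j\ge0,\quad k\in\mathbb Z^d .$$

These indices form an isolated set. The matrix $B$ has the form required in Lemma 3.2, and $\gamma_m\ge2^{-d}\Gamma_m$.

A one-dimensional function $f$ in the range of $Q_0$ satisfies $\|f'\|_2\le\Gamma_0^{1/2}\|f\|_2$. The same bound holds in the range of $P_0$, because $\sum_{j<0}2^j=1$. Hence $\gamma_0\le d\,\Gamma_0$. Together with $\tau\ge-1/2$, this gives $\tau_0\le\tau+C_d$.

Choose a real $z\in C_c^\infty$ with $\langle\nabla z,\nabla\psi_{(0,r,e)}\rangle\ne0$, and let $g$ be the restriction of $Ac(z)$ to our indices. By (2.3), estimate (2.4) implies (3.11) with $t=s-1+d/2$. The lemma completes the proof. ∎

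The same number controls the Galerkin projections in the Sobolev (Bessel potential) spaces.

**Corollary 3.4** *Let $1<p<\infty$. The projections $R_I$, with $I$ finite, are uniformly bounded on $W^{s,p}(\mathbb R^d)$ if $0\le s\le\tau-\log_2\kappa-C_d$. They are not uniformly bounded if $s>\tau+C_d$.*

**Proof** In the first range, the proof of Theorem 3.1 gives (3.10), and shows that the wavelets have more than $s+d$ derivatives and vanishing moments. They therefore characterize $L^p$ and the homogeneous Sobolev space of order $s$ [17]. In the orthonormal basis, the entries of $R_I$ are bounded by

$$C\,2^{-(s+d)|j_\lambda-j_\mu|}\big(1+2^{\min(j_\lambda,j_\mu)}|x_\lambda-x_\mu|\big)^{-d-1}.$$

Such matrices are almost diagonal, and hence bounded, on the corresponding sequence spaces $\dot f^{\,0}_{p,2}$ and $\dot f^{\,s}_{p,2}$ [13, Theorem 3.3].

Conversely, suppose that the projections are uniformly bounded for some $s>d+1$. Let $n$ be the largest integer below $s-d$, and take $z$ from Theorem 3.3. By Sobolev embedding, the functions $R_Iz$ are uniformly bounded in $C^n$. The choice $I=\{(0,r,e)\}$ shows that $\psi\in C^n$, so its moments of degree at most $n$ vanish. Taylor's formula applied to $R_Iz$ gives (2.4) with exponent $n$ for all finite $I$. Hence $n\le\tau+C_d$. ∎

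We now show that orthonormality and compact support force the scales to interact.

**Theorem 3.5** *Every wavelet as in Section 2 satisfies $\tau<\log_2L+10$. Consequently $s^*\le\log_2L+C_d$.*

**Proof** We work in one dimension. Put $p_k=|\hat\psi(\xi_k)|^2$. By (2.1) these numbers form a probability distribution, and $b_0(\theta)$ is the mean of $\xi_k^2$. Let

$$V(\theta)^2=\sum_k\big(\xi_k^2-b_0(\theta)\big)^2p_k$$

be the variance. It is a trigonometric polynomial, because $\psi''$ is square integrable and compactly supported.

If $\hat f=q\hat\psi$ with $q$ periodic, then $Q_0(-f'')$ has Fourier transform $qb_0\hat\psi$. Therefore $\max V=\|(1-Q_0)\partial^2Q_0\|$. Suppose that $\delta L\le10^{-3}$. By (2.7),

$$\max V\le\Gamma_0\sum_{m\ge1}(2^m+2^{-m})\delta^m\le5\delta\Gamma_0. \tag{3.16}$$

We will show that $\max V\ge1/L$ and $\Gamma_0\le121$.

Let $\chi$ be the Fourier transform of a translate of $\psi$ supported in $[-L/2,L/2]$, so that $|\chi|=|\hat\psi|$. For a finitely supported unit vector $(y_k)$, the function $\sum_ky_k\chi(\theta+2\pi k)$ has exponential type at most $L/2$ and is bounded by $1$ on the real line. Bernstein's inequality gives

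$$\sum_k|\chi'(\xi_k)|^2\le L^2/4. \tag{3.17}$$

In particular, $|\hat\psi|^2$ is Lipschitz with constant $L$.

For $k\ne l$ we have $|\xi_k^2-\xi_l^2|\ge4\pi\operatorname{dist}(\theta,\pi\mathbb Z)$. Hence

$$V(\theta)^2=\frac12\sum_{k,l}p_kp_l(\xi_k^2-\xi_l^2)^2\ge8\pi^2\big(1-\max_kp_k\big)\operatorname{dist}(\theta,\pi\mathbb Z)^2 .$$

If $|\hat\psi|^2\le1/2$ everywhere, then $V(\pi/2)\ge\pi^2$. Otherwise $|\hat\psi|^2$ takes the value $1/2$, since $\hat\psi(0)=0$. It then lies in $[1/4,3/4]$ on an interval of length $1/(2L)$. This interval contains a point $\theta$ at distance at least $1/(4L)$ from $\pi\mathbb Z$, and there $\max_kp_k\le3/4$. In both cases $\max V\ge1/L$.

To bound $\Gamma_0$, we differentiate $b_0$. By (3.17), $\sum_k(1+\xi_k^2)|p_k'|$ is bounded in $\theta$, so termwise differentiation is valid almost everywhere. Using $\sum_kp_k'=0$, (3.17) and (3.16), we get

$$|b_0'|=\Big|2\sum_k\xi_kp_k+\sum_k(\xi_k^2-b_0)p_k'\Big|\le2\Gamma_0^{1/2}+LV\le2\Gamma_0^{1/2}+\frac{\Gamma_0}{200}.$$

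Every point is within distance $\pi$ of a maximum of $b_0$. It follows that

$$A\ge\min b_0-2\sum_{m\ge1}\Gamma_m\ge0.9\,\Gamma_0-2\pi\Gamma_0^{1/2}.$$

On the other hand, there is a nonzero $f\in L^2$ with $P_0f=0$ and $\hat f$ supported in $[-2\pi,2\pi]$. Indeed, for $0<\theta<2\pi$, choose $(\hat f(\theta),\hat f(\theta-2\pi))$ measurably as a unit vector orthogonal to $(\hat\varphi(\theta),\hat\varphi(\theta-2\pi))$. This function satisfies

$$\|f'\|_2^2\le4\pi^2\|f\|_2^2\le4\pi^2\|c(f)\|_{\ell^2}^2 .$$

Thus $0.9\,\Gamma_0-2\pi\Gamma_0^{1/2}\le4\pi^2$, which implies $\Gamma_0\le121$.

Now (3.16) gives $\delta L\ge1/605$, a contradiction. Hence $\delta L>10^{-3}$, which proves the theorem. ∎

## 4 Two examples

In this section we show that Theorem 3.5 is sharp, and find the local order of the Daubechies wavelets. Both examples come from one formula. For positive integers $K$ and $n$, put

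$$G(y)=\cos^{2K-1}y\,\Big(\frac{\sin ny}{n\sin y}\Big)^4,\qquad M(\xi)=\frac{\int_{\xi-\pi/2}^{\pi/2}G(y)\,dy}{\int_{-\pi/2}^{\pi/2}G(y)\,dy}. \tag{4.18}$$

The function $G$ is an even trigonometric polynomial with only odd harmonics. Hence $M$ is an even trigonometric polynomial of degree $2K+4n-5$, and $M(\xi)+M(\xi+\pi)=1$. It decreases from $1$ to $0$ on $[0,\pi]$ and is positive on $[0,\pi)$.

By the Fejér–Riesz lemma, $M=|m_0|^2$ for a filter with real coefficients and $m_0(0)=1$. Since $m_0$ has no zero in $[-\pi/2,\pi/2]$, it generates an orthonormal wavelet of support length $2K+4n-5$ [8, Chapter 6]. Any such spectral factor may be used below. We consider two choices.

* **Daubechies wavelets:** $n=1$ and $K=N$, so that $L=2N-1$. We set $\nu=\sqrt N$.
* **Wavelets with a narrow transition band:** $K=\lceil K_0\log_2n\rceil$, where $K_0$ is a large absolute constant, so that $L=4n+O(\log n)$. We set $\nu=n$.

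In both cases the transition band of $M$ has width of order $1/\nu$. For Daubechies filters this is well known [21].

**Theorem 4.1** *For sufficiently large $L$, the wavelets in both families are $C^2$, and $\kappa$ is bounded by an absolute constant. The Daubechies wavelets satisfy*

$$\big|s^*-\tfrac12\log_2L\big|\le C_d,$$

*and the wavelets with a narrow transition band satisfy*

$$|s^*-\log_2L|\le C_d .$$

*Consequently, for all large $L$, the supremum of $s^*$ over the wavelets of Section 2 with support length at most $L$ differs from $\log_2L$ by at most $C_d$.*

**Proof** Here $c$ and $C$ are absolute positive constants, and $\nu$ is large.

*Step 1: the filter.* In both families $G\ge c$ for $|y|\le1/\nu$, and $G(y)\le C(\nu|y|)^{-4}$ for $|y|\le\pi/2$. For Daubechies wavelets the latter follows from $\cos y\le e^{-y^2/2}$. Since also $G\le1$, the denominator in (4.18) is comparable to $1/\nu$. For $0<y\le\pi/2$ we obtain

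$$M(\pi/2+y)\le\min\{1,C(\nu y)^{-3}\},\qquad M(\pi/2+y)\le C\nu\cos^{2K-1}y. \tag{4.19}$$

Both families satisfy $K\ge K_0\log_2\nu$. If $K_0$ is large, the second estimate gives $M(x)\le\sin^Kx$ on $[3\pi/5,\pi]$. On this interval $\sin x\le\cos^{c}(x/2)$ for some $c>0$, because the ratio of the logarithms is positive and tends to $1$ at $\pi$. Enlarging $K_0$, we obtain

$$|m_0(x)|\le|\cos(x/2)|^\omega\quad\text{if }\operatorname{dist}(x,2\pi\mathbb Z)\ge\frac{3\pi}5,\qquad\omega=18\log_2\nu. \tag{4.20}$$

*Step 2: the wavelet.* Let $c_0=\cos(3\pi/10)$. By (4.20), $|m_0(x)|\le(|\cos(x/2)|/c_0)^\omega$ for all $x$.

For $|\xi|\ge6\pi/5$, choose $q\ge1$ with $3\pi/5\le2^{-q}|\xi|<6\pi/5$. Using (4.20) itself for the last factor, we find

$$|\hat\varphi(\xi)|\le\prod_{i=1}^q|m_0(2^{-i}\xi)|\le\Big(\frac{c_0^{1-q}}{2^q|\sin(2^{-q-1}\xi)|}\Big)^\omega\le(2c_0)^{-q\omega}.$$

Now $|\xi|/\pi\le2.4^q$ and $(2c_0)^6>2.4$. Together with $\hat\psi(\xi)=m_1(\xi/2)\hat\varphi(\xi/2)$ and (4.20), this gives

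$$\begin{aligned}
|\hat\varphi(\xi)|&\le(\pi/|\xi|)^{\omega/6}&&(|\xi|\ge6\pi/5),\\
|\hat\psi(\xi)|&\le(2\pi/|\xi|)^{\omega/6}&&(|\xi|\ge12\pi/5),\\
|\hat\psi(\xi)|&\le(|\xi|/4)^\omega&&(|\xi|\le4\pi/5).
\end{aligned} \tag{4.21}$$

Thus $\varphi,\psi\in C^2$ and $b_0\le C$. At most one $\xi_k$ lies in $[-4\pi/5,4\pi/5]$, and there $|\hat\psi|^2\le1/2$. By (2.1), $b_0\ge\frac12(4\pi/5)^2$. Hence $c\le\Gamma_0\le C$ and $\kappa\le C$.

*Step 3: distant levels.* Let $m\ge2$ and $r_m=\frac{8\pi}52^{-m/2}$. If $|\xi|\le r_m$, then $|\xi|/4\le2^{-m/3}$, and (4.21) gives $|\hat\psi(\xi)|\le2^{-\omega m/3}$.

If $|\xi|>r_m$, then $2^m|\xi|\ge12\pi/5$ and $2\pi/(2^m|\xi|)\le2^{-m/3}$. In this case (4.21) gives

$$|\hat\psi(2^m\xi)|\le2^{-(\omega/6-4)m/3}\min\{1,2\pi/|\xi|\}^4 .$$

Substitution in (2.5) yields

$$\Gamma_m\le C\,8^m2^{-\omega m/18}=C(8/\nu)^m\qquad(m\ge2). \tag{4.22}$$

*Step 4: adjacent levels.* For $0\le\theta\le2\pi$,

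$$b_1(\theta)=2^{3/2}m_1(\theta)\sum_k\xi_k^2\,\hat\varphi(\xi_k)\overline{\hat\psi(\xi_k)} .$$

By (2.1) we may replace $\xi_k^2$ by $\xi_k^2-\xi_{-1}^2$. The term $k=-1$ then vanishes, and the term $k=0$ has the factor $4\pi(\theta-\pi)$. All other terms have $|\xi_k|\ge2\pi$, and by (4.21) they total $O(2^{-\omega/6})=O(\nu^{-3})$.

Writing $y=|\theta-\pi|/2$ and $M_y=M(\pi/2+y)$, we obtain

$$|b_1(\theta)|=2^{9/2}\pi\,|m_1(\theta)|\,|\hat\varphi(\theta/2)|^2\;y\sqrt{M_y(1-M_y)}+O(\nu^{-3}). \tag{4.23}$$

The first estimate in (4.19) gives $\Gamma_1\le C/\nu$. With (4.22), this proves $\tau\ge\log_2\nu-C$ for both families.

For Daubechies wavelets, take $\theta=\pi+1/\nu$ in (4.23). Then $c\le M_y\le1/2$, because $G\ge c$ on $[1/(2\nu),1/\nu]$. Also $|m_1(\theta)|^2=M(1/\nu)\ge1/2$, and $|\hat\varphi(\theta/2)|^2\ge1/2$ by (2.1) and (4.21). Thus $\Gamma_1\ge c/\nu$, and

$$\tau=\log_2\nu+O(1)=\tfrac12\log_2L+O(1).$$

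For the second family $\nu$ is comparable to $L$, and Theorem 3.5 gives $\tau=\log_2L+O(1)$. The claims about $s^*$ now follow from Theorems 3.1 and 3.3. For the last assertion, take $n=\lfloor L/5\rfloor$ and use Theorem 3.5. ∎

Table 4.1 collects the results. By Corollary 3.4, its entries also give the threshold in $s$ for uniform $W^{s,p}$ stability, for every $1<p<\infty$.

**Table 4.1:** Worst-case local order for large support length $L$. The implied constants depend only on $d$.

| Wavelets | Local order $s^*$ | Length needed for order $s$ |
|---|---|---|
| Any wavelet of Section 2 | at most $\log_2L+O(1)$ | at least a constant times $2^s$ |
| Narrow transition band | $\log_2L+O(1)$ | comparable to $2^s$ |
| Daubechies | $\frac12\log_2L+O(1)$ | comparable to $4^s$ |

**Conclusion and future work:** Local error bounds of the kind proposed in [5] hold to arbitrarily high order, uniformly over all lost sets, for suitable compactly supported orthonormal wavelets. The required filter length is exponential in the order. The limiting quantity is the coupling between scales, and the Daubechies filters, which have the most vanishing moments for their length, reach asymptotically only half of the best order.

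We have not optimized the additive constants, so the results do not give numerical values for short filters. They concern the worst lost set, and independently lost coefficients may behave better. Lemma 3.2 does not use orthogonality, but Theorem 3.5 does, and we make no claim about the best biorthogonal wavelets. The corresponding local order for the nonlinear TV model [4] is not addressed here.
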